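# SHARP RESIDUAL BOUNDS FOR THE HYBRID STEEPEST-DESCENT METHOD WITH FUNCTIONAL ERRORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $T$ be a nonexpansive mapping with a fixed point and let $I-F$ be a contraction. Saeidi and Haydari studied the method $x_{n+1}=(I-\lambda_nF)(\alpha_nTx_n+(1-\alpha_n)y_n)$, with errors $y_n\in\overline{co}\{T^ix_n:i\ge0\}$, under the condition $\rho_n=(1-\alpha_n)/\lambda_n\to0$. We determine the worst-case order of $\|x_n-Tx_n\|$ for slowly decreasing steps $\lambda_n$, when $\rho_n$ is nonincreasing and $\rho_n/\lambda_n$ is nondecreasing. In an infinite-dimensional Hilbert space it is $\lambda_n+\rho_n/\log(2+\rho_n/\lambda_n)$. In a certain smooth plane it is $\lambda_n+\rho_n$, as for arbitrary bounded errors. For such steps and nondecreasing $\alpha_n$, we also show that $\rho_n\to0$ is necessary for a uniform rate in that plane, whereas $\rho_n=o(\sqrt{\log(1/\lambda_n)})$ is sufficient in Hilbert spaces.

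MSC(2020): Primary: 47H09; Secondary: 47J25, 47J20.

Keywords: Asymptotic regularity, functional error, hybrid steepest-descent method, lower bound, nonexpansive mapping.

## 1. Introduction

Let $T$ be a nonexpansive self-mapping of a real Hilbert space $H$ with $Fix(T)\ne\emptyset$, and let $F:H\to H$ be strongly monotone and Lipschitzian. Exactly one point $x^*\in Fix(T)$ satisfies
$$\langle Fx^*,v-x^*\rangle\ge0,\quad\forall v\in Fix(T).$$
The hybrid steepest-descent method $x_{n+1}=(I-\lambda_nF)Tx_n$ of Yamada [14] (see also Xu and Kim [13]) approximates $x^*$ without projecting onto $Fix(T)$. For $Fx=x-u$ it is Halpern's iteration [5].

Saeidi and Haydari [10] inserted an error into this method:
$$\begin{cases}z_n=\alpha_nTx_n+(1-\alpha_n)y_n,\\ x_{n+1}=z_n-\lambda_nFz_n,\end{cases}\tag{1.1}$$
where $\alpha_n\in[0,1]$ and $\lambda_n\in(0,1]$. The error is *sequential* if $\{y_n\}$ is an arbitrary bounded sequence. By a *functional* error we shall always mean their principal example,
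$$y_n\in\overline{co}\{T^ix_n:i=0,1,2,\dots\}.\tag{1.2}$$
For both kinds they proved that $x_n\to x^*$ [10, Theorem 5.4] under the conditions

- $(C1)$ $\lambda_n\to0$;
- $(C2)$ $\sum_n\lambda_n=\infty$;
- $(C3)$ $\lambda_n/\lambda_{n+1}\to1$;
- $(C4)$ $\rho_n:=(1-\alpha_n)/\lambda_n\to0$.

Their Theorems 3.2 and 4.2, with $\beta_n=1$, give the corresponding result in reflexive Banach spaces with a weakly sequentially continuous duality mapping. The proofs rest on the relation $\|x_n-Tx_n\|\to0$. We ask how fast this residual tends to zero, and whether the structure (1.2) makes an error less harmful.

Without errors, Sabach and Shtern [9] obtained the rate $O(1/n)$; tight bounds for Halpern's iteration are in [2, 8]. Rates for inexact iterations are given in [1, 3] and [7, Section 3.1]. Yang et al. [15] found a necessary and sufficient condition on the tolerances for Halpern's iteration to keep the rate $O(1/n)$ for all error directions. These results do not use (1.2), and estimates of this kind give the order $\lambda_n+\rho_n$ for (1.1). Examples with freely chosen errors give no lower bound under (1.2). Indeed, for linear $T$, $Fx=x-u$ and $\rho_n\le1$, functional errors leave the residual of order $\lambda_n$ (Remark 3.3).

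To state our results, fix $\tau\in(0,1]$. A *normalized problem* in a real Banach space $X$ is a triple $(T,F,x_0)$ such that $T:X\to X$ is nonexpansive, $I-F$ is $(1-\tau)$-Lipschitzian, and
$$\|x_0-p\|\le1,\quad\|Fp\|\le\tau\quad\text{for some }p\in Fix(T).$$
The last requirement only fixes the scale. The condition on $F$ holds, for some $\tau$, in the Banach space setting of [10], by Lemma 2.2 there. In the Hilbert space setting it holds after $F$ is multiplied by a positive constant. Put
$$R_n(X)=\sup\|x_n-Tx_n\|,$$
the supremum being taken over all normalized problems and all sequences satisfying (1.1) and (1.2). **Throughout the paper** we assume that

- $(H)$ $\lambda_0=1$, $\lambda_n\to0$ and $0\le1/\lambda_{n+1}-1/\lambda_n\le\tau/2$.

This implies $(C1)$–$(C3)$ and covers $\lambda_n=(1+\tau n/2)^{-a}$, $0<a\le1$. We call a positive sequence $\{r_n\}$ *regular* if $r_n$ is nonincreasing and $r_n/\lambda_n$ is nondecreasing.

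Our main result is the following. If $\{\rho_n\}$ is regular and $H$ is an infinite-dimensional Hilbert space, then
$$R_n(H)\asymp\lambda_n+\frac{\rho_n}{\log(2+\rho_n/\lambda_n)},\tag{1.3}$$
with constants depending only on $\tau$. In a certain smooth plane $E$, on the other hand, $R_n(E)\asymp\lambda_n+\rho_n$. Thus (1.2) gains exactly one logarithm in Hilbert space, and in general gains nothing in the Banach spaces of [10]. For $\lambda_n=2/(2+\tau n)$ the orders are as follows; the first two rows satisfy $(C4)$.

| $1-\alpha_n$ | $R_n(E)$ | $R_n(H)$ |
|---|---|---|
| $\lambda_n^{1+s}$, $0<s<1$ | $n^{-s}$ | $n^{-s}/\log n$ |
| $\lambda_n/\log(e/\lambda_n)$ | $1/\log n$ | $1/\log^2n$ |
| $\lambda_n$ | $1$ | $1/\log n$ |

The logarithm arises because the distance from an iterate to an almost fixed point may drop abruptly but can grow only slowly. The extremal correlation between iterates and errors is therefore a sawtooth function, and realizing it by inner products costs a logarithm. This is the logarithm of the triangular projection of Kwapień and Pełczyński [6]. As in Genel and Lindenstrauss [4], our Hilbert space example is prescribed on a small set and then extended.

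## 2. Preliminaries

The letters $c,C$ denote positive absolute constants which may change from line to line. We write $\varepsilon_n=1-\alpha_n$ and $t^+=\max\{t,0\}$.

In upper estimates we translate so that $p=0$, and denote the closed unit ball by $B$. Then $T$, $I-F$ and $F_n:=I-\lambda_nF$ map $B$ into itself, $F_n$ is $(1-\tau\lambda_n)$-Lipschitzian, and $\|Fx\|\le2$ on $B$. The sets
$$S(\delta)=\{q\in B:\|q-Tq\|\le\delta\}$$
are nonempty and $T$-invariant, and
$$\|x-Tx\|\le\delta+2d(x,S(\delta)).\tag{2.1}$$

Let $\{r_n\}$ be regular. From $(H)$ we get
$$r_{n+1}/r_n\ge\lambda_{n+1}/\lambda_n\ge1-\tau\lambda_n/2.\tag{2.2}$$
Moreover, if $\lambda_n\le1/2$, then $n\ge1/\lambda_n$ and
$$\lambda_n\le\lambda_k\le2\lambda_n,\quad r_k\le2r_n\qquad(n-1/\lambda_n\le k\le n).\tag{2.3}$$

We shall need four lemmas.

**Lemma 2.1.** (Kirszbraun–Valentine [12]) *A nonexpansive mapping from a subset of a Hilbert space $H$ into $H$ has a nonexpansive extension to $H$.*

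The next lemma is a finite form of a familiar comparison between orbits and resolvents (cf. [11]).

**Lemma 2.2.** *In a Hilbert space, let $v\in B$, let $Q\ge1$ be an integer and put $\eta=Q^{-1}\sum_{\sigma=1}^Q\|T^\sigma v-v\|$. Then $d(v,S(2\eta/Q))\le2\eta$.*

*Proof.* Let $q\in B$ be the fixed point of the contraction $x\mapsto(v+QTx)/(1+Q)$, so that $Tq-q=(q-v)/Q$. Then
$$\begin{aligned}\|T^\sigma v-q\|^2&\le\|T^\sigma v-Tq\|^2+2\langle Tq-q,T^\sigma v-q\rangle\\&\le\|T^{\sigma-1}v-q\|^2+\tfrac2Q\|q-v\|\,\|T^\sigma v-v\|-\tfrac2Q\|q-v\|^2.\end{aligned}$$
Summation over $1\le\sigma\le Q$ gives $\|q-v\|\le2\eta$. □

For an integer $N\ge2$, let $f$ be the continuous $N$-periodic function which equals $1-2s/N$ on $[0,N-1]$ and is affine on $[N-1,N]$. Then
$$f(0)=1,\qquad f(j)+f(-j)=0\ \ (j\in\mathbb Z\setminus N\mathbb Z),\qquad f(s)-f(s+1)\le2/N\ \ (s\in\mathbb R).\tag{2.4}$$

**Lemma 2.3.** *There are a separable real Hilbert space $K$, a strongly continuous $N$-periodic group $\{U_s\}_{s\in\mathbb R}$ of linear isometries of $K$, unit vectors $\xi,b\in K$ and a number $L\in[1,C\log N]$ such that $\langle U_s\xi,b\rangle=f(s)/L$ for all $s$.*

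*Proof.* On one period, $f'=-2/N+2\cdot1_{[N-1,N]}$. So the Fourier coefficients of $f$ satisfy $\hat f_0=1/N$ and $|\hat f_j|=N|\sin(\pi j/N)|/(\pi j)^2$ for $j\ne0$. Hence $L:=\sum_j|\hat f_j|$ lies between $f(0)=1$ and $C\log N$. Regard the complex space $\ell_2(\mathbb Z)$ as a real space, and put $(U_sx)_j=e^{2\pi ijs/N}x_j$, $b_j=(|\hat f_j|/L)^{1/2}$ and $\xi_j=e^{i\arg\hat f_j}b_j$. □

**Lemma 2.4.** *Let $P,w\ge1$ be integers, $Q_j=2^jP$ and*
$$\kappa(\sigma)=\sum_{j=0}^{w-1}\frac{w-j}{Q_j}1_{\{1\le\sigma\le Q_j\}}.$$
*If $\{z_k\}_{k\in\mathbb Z}$ lies in a Hilbert space and $z_{k+1}=z_k$ for all large $|k|$, then*
$$\sum_k\Big\|\sum_\sigma\kappa(\sigma)(z_{k+\sigma}-z_{k-\sigma})\Big\|^2\le C\sum_k\sum_\sigma\kappa(\sigma)\|z_{k+\sigma}-z_k\|^2.$$

*Proof.* By Parseval's identity for the finitely supported sequence $\{z_{k+1}-z_k\}$, it is enough to prove that
$$\Big(\sum_\sigma\kappa(\sigma)\sin\sigma\omega\Big)^2\le C\sum_\sigma\kappa(\sigma)(1-\cos\sigma\omega),\qquad0<\omega\le\pi.\tag{2.5}$$
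We use the elementary estimates
$$\Big|\frac1Q\sum_{\sigma=1}^Q\sin\sigma\omega\Big|\le\min\Big\{Q\omega,\frac\pi{Q\omega}\Big\},\qquad\frac1Q\sum_{\sigma=1}^Q(1-\cos\sigma\omega)\ge c\min\{1,Q\omega\}^2.$$
Let $t$ be the number of indices $0\le j<w$ with $Q_j\omega\ge1$. If $t=0$, the sine sum in (2.5) has modulus at most $4Q_{w-1}\omega$, and the cosine sum is at least $c(Q_{w-1}\omega)^2$. If $t\ge1$, the sine sum has modulus at most $C\sum_j(w-j)2^{-|w-j-t|}\le Ct$, and the cosine sum is at least $c(1+\dots+t)$. □

## 3. Functional errors in Banach spaces

We begin with the estimate which uses only the size of the errors. It is of a known type [1, 3, 7], and the first induction in its proof is that of [9].

**Proposition 3.1.** *Let $\{r_n\}$ be regular with $\rho_n\le r_n$. For a normalized problem in any Banach space and arbitrary $y_n\in B$, the sequence (1.1) satisfies*
$$d(x_n,S(4\lambda_n))\le4r_n/\tau,\qquad\|x_n-Tx_n\|\le4\lambda_n+8r_n/\tau.$$

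*Proof.* Let $\bar x_0=x_0$ and $\bar x_{n+1}=F_nT\bar x_n$. By (2.2),
$$\|\bar x_{n+2}-\bar x_{n+1}\|\le(1-\tau\lambda_n)\|\bar x_{n+1}-\bar x_n\|+\tau\lambda_n^2.$$
Induction gives $\|\bar x_{n+1}-\bar x_n\|\le2\lambda_n$, and so $\bar x_n\in S(4\lambda_n)$. Also,
$$\|x_{n+1}-\bar x_{n+1}\|\le(1-\tau\lambda_n)\|x_n-\bar x_n\|+2r_n\lambda_n.$$
A second induction using (2.2) gives $\|x_n-\bar x_n\|\le4r_n/\tau$. Now apply (2.1). □

Our examples have a common form. Suppose that $\{\alpha_k\}$ is nondecreasing, fix $n$, and write
$$\lambda=\lambda_n,\qquad\rho=\min\{\rho_n,1\},\qquad J=\lceil4/\lambda\rceil.$$
We take $Fx=x-u$ and $x_0=u$; this $F$ satisfies all the hypotheses of [10]. There will be a fixed point within distance $5$ of $u$, so a dilation by $\tau/5$ normalizes the problem.

Let $\gamma_k\in[0,\rho\lambda/4]$ and integers $i_k\ge0$ be given for $k<n$. Since $\varepsilon_k\ge\rho\lambda$, a suitable point $y_k$ of the segment $[Tx_k,T^{i_k}x_k]$ turns (1.1) into
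$$x_{k+1}=\lambda_ku+(1-\lambda_k)\{(1-\gamma_k)Tx_k+\gamma_kT^{i_k}x_k\}.\tag{3.1}$$
One coordinate will follow the recursion
$$t_0=4,\qquad t_{k+1}=4\lambda_k+(1-\lambda_k)(1-\gamma_k)(t_k-\lambda).\tag{3.2}$$
We have $2\le t_k\le4$ for $k\le n$, because $t_k\ge2$ implies $t_{k+1}\ge2+2\lambda_k-3\lambda/2$.

Let $E$ be $\mathbb R^2$ with the norm whose unit ball is the sum of the Euclidean unit disc and the segment $\{0\}\times[-1,1]$. This space is smooth and finite-dimensional, so it belongs to the class considered in [10].

**Theorem 3.2.** *If $\{\alpha_n\}$ is nondecreasing, then $R_n(E)\ge c\tau(\lambda_n+\min\{\rho_n,1\})$ for all $n$.*

*Proof.* Let $u=(4,0)$ and
$$T(t,v)=\big((t-\lambda)^+,\ \max\{-v,1-t\}\big).$$
The norm of $(t,v)$ is a nondecreasing function of $|t|$ and $|v|$, and equals $|t|$ when $|v|\le|t|$. Hence, if $x-x'=(t,v)$, then
$$\|Tx-Tx'\|\le\|(|t|,\max\{|t|,|v|\})\|=\|x-x'\|.$$
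The rectangle $[0,4]\times[-1,1]$ is invariant, and $T^{J+1}$ maps it to the fixed point $(0,1)$.

Take $i_k=J+1$. Let $\gamma_k=\rho\lambda/4$ if $n-k$ is odd, and $\gamma_k=0$ otherwise. Since $t_k\ge2$, (3.1) gives $x_k=(t_k,(-1)^{n-k}s_k)$, where
$$s_0=0,\qquad s_{k+1}=(1-\lambda_k)\{(1-\gamma_k)s_k+\gamma_k\}.$$
Thus $\|x_n-Tx_n\|=\|(\lambda,2s_n)\|\ge\max\{\lambda,s_n\}$, which suffices if $\lambda>1/10$.

If $\lambda\le1/10$, consider the last $\lfloor1/(5\lambda)\rfloor$ steps. By (2.3), the product of the factors $(1-\lambda_k)(1-\gamma_k)$ over these steps is at least $1/2$. At least $1/(20\lambda)$ of the steps have $\gamma_k=\rho\lambda/4$. Therefore $s_n\ge\rho/160$. □

The second coordinate above is a run of (1.1) on the real line with $T=-I$ and errors in $[-1,1]$. So for sequential errors the order $\min\{\rho_n,1\}$ is attained in Hilbert spaces too.

**Remark 3.3.** For functional errors the nonlinearity of the example matters. Let $T$ be linear, $Fx=x-u$, $u,x_0\in B$ and $\rho_n\le1$. Put $s_n=x_n-Tx_n-\lambda_nu$. If $y_n=Yx_n$ with $Y\in co\{T^i:i\ge0\}$, and $A=\alpha_nT+\varepsilon_nY$, then
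$$s_{n+1}=(1-\lambda_n)As_n+(\lambda_n-\lambda_{n+1})u+\lambda_n(A-T)u-\lambda_n^2Au.$$
So $\|s_{n+1}\|\le(1-\lambda_n)\|s_n\|+4\lambda_n^2$, and by continuity this holds for every $y_n$ in (1.2). By (2.2), $\|s_n\|\le8\lambda_n$, and hence $\|x_n-Tx_n\|\le9\lambda_n$.

## 4. A lower bound in Hilbert spaces

**Theorem 4.1.** *Let $H$ be an infinite-dimensional Hilbert space and let $\{\alpha_n\}$ be nondecreasing. Then, for all $n$,*
$$R_n(H)\ge c\tau\,\omega_n,\qquad\text{where }\ \omega_n=\lambda_n+\frac{\min\{\rho_n,1\}}{\log(2+\min\{\rho_n,1\}/\lambda_n)}.$$
*The bound is achieved by a sequence of the form (3.1).*

*Proof.* It is enough to give an example in a separable Hilbert space, since we can embed that space in $H$ and compose $T$ with the orthogonal projection. We keep the notation $\lambda,\rho,J$.

The mapping $Tt=(t-\lambda)^+$ on $\mathbb R$, with $u=4$ and $\gamma_k=0$, gives the residual $\lambda$. So we may assume that $\rho/\lambda$ exceeds a large absolute constant. In particular, $\lambda$ is small. The construction has four steps.

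**Step 1. The vectors.**

Apply Lemma 2.3 with the even number $N=2\lceil\rho/\lambda\rceil$, and put
$$\ell=\Big\lfloor\frac1{30\lambda}\Big\rfloor,\quad m=n-\ell,\quad\gamma=\frac{\rho\lambda}{10},\quad h=\frac{\gamma\ell}{15L},\quad\nu=\frac h{\sqrt2L}.$$
Since $1\le L\le C\log(4\rho/\lambda)$ and $\lambda$ is small, we have $m\ge0$ and
$$\frac{c\rho}{\log(2+\rho/\lambda)}\le h\le\frac\rho2,\qquad8\gamma\le\nu,\qquad\frac{\gamma\nu}{2h^2}\ge\frac5\ell.\tag{4.1}$$

Let $e_\varphi=(1,\cos\varphi,\sin\varphi)/\sqrt2\in\mathbb R^3$. In the Hilbert space $K'=(K\otimes\mathbb R^3)\oplus\mathbb R$ define
$$q(s,\varphi)=(U_sb\otimes e_\varphi-b\otimes e_\pi,\ 0),\qquad q_k=q(k,0),\qquad\xi_k=\frac h{\sqrt2}\big(U_k\xi\otimes e_0,\ (-1)^k\big).$$
The compact set $\Pi=\{q(s,\varphi):s,\varphi\in\mathbb R\}$ contains $0=q(0,\pi)$ and lies in the ball of radius $2$. Further, $\|\xi_k\|=h$, the product $\langle\xi_k,\xi_l\rangle$ depends only on $k-l$, and
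$$\langle\xi_k,q(s,\varphi)\rangle=\nu\,\frac{1+\cos\varphi}2\,f(k-s).\tag{4.2}$$

Let $\theta=10^{-1/(\ell+1)}$ and $a_k=\theta^{n+1-k}$. Then $a_m=1/10$, $a_{n+1}=1$, $1-\theta\le3/\ell$ and $1-\theta^2\le5/\ell$. Finally, put
$$\zeta_k=a_k\xi_k,\qquad\zeta_k'=a_{k+1}(\xi_{k+1}-\gamma q_{k+1}).$$

**Step 2.** *For $m\le k,l\le n$ and $q\in\Pi$,*
$$\|\zeta_k'-\zeta_l'\|\le\|\zeta_k-\zeta_l\|,\qquad\|\zeta_k'\|\le\|\zeta_k\|,\qquad\|\zeta_k'-q\|^2\le\|\zeta_k-q\|^2+2\lambda.\tag{4.3}$$

We first show that, for all integers $k,l$ and all real $a,a'$,
$$\|a(\xi_k-\gamma q_k)-a'(\xi_l-\gamma q_l)\|\le\theta\|a\xi_k-a'\xi_l\|.\tag{4.4}$$
Suppose that $a'=0$ or $k\not\equiv l\pmod N$. By (2.4) and (4.2),
$$\langle a\xi_k-a'\xi_l,\ aq_k-a'q_l\rangle=\nu(a^2+a'^2).$$
So the square of the left side of (4.4) is at most
$$\|a\xi_k-a'\xi_l\|^2-(2\gamma\nu-8\gamma^2)(a^2+a'^2)\le\Big(1-\frac{\gamma\nu}{2h^2}\Big)\|a\xi_k-a'\xi_l\|^2,$$
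and (4.4) follows from (4.1). If $k\equiv l\pmod N$, then $\xi_k=\xi_l$ and $q_k=q_l$, so we are back in the case $a'=0$.

Since $\theta a_{k+1}=a_k$, (4.4) gives the first two inequalities of (4.3). Using the second of them, (2.4) and (4.2), we get
$$\begin{aligned}\|\zeta_k'-q\|^2-\|\zeta_k-q\|^2&\le2\langle\zeta_k-\zeta_k',q\rangle\\&=2\langle a_k(\xi_k-\xi_{k+1})-(a_{k+1}-a_k)\xi_{k+1}+a_{k+1}\gamma q_{k+1},\ q\rangle\\&\le4\nu/N+12h/\ell+8\gamma\le\lambda+9\gamma\le2\lambda.\end{aligned}$$

**Step 3. The mapping.**

Let $\gamma_k=0$ for $k<m$ and $\gamma_k=\gamma a_{k+1}$ for $m\le k<n$, and define $t_k$ by (3.2). In $\mathbb R\oplus K'$ put $u=(4,0)$ and
$$\begin{aligned}T_0(t,0)&=((t-\lambda)^+,0)&&(0\le t\le4),\\T_0(0,q)&=(0,q)&&(q\in\Pi),\\T_0(t_k,\zeta_k)&=(t_k-\lambda,\zeta_k')&&(m\le k\le n).\end{aligned}$$
Let $D$ be the compact set on which $T_0$ has been prescribed. For a pair $(t_k,\zeta_k)$, $(0,q)$, the squared distance in the first component decreases by $t_k^2-(t_k-\lambda)^2\ge3\lambda$, and in the second it increases by at most $2\lambda$. For every other pair, (4.3) shows that neither component of the distance increases. So $T_0$ is nonexpansive, and we extend it by Lemma 2.1.

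The orbits must visit the points $(0,q_k)$, so we add a very slow rotation. Choose $s_0,\varphi_0$ such that $1$, $s_0/N$ and $\varphi_0/(2\pi)$ are rationally independent. Let $O$ be the rotation of $\mathbb R^3$ with $Oe_\varphi=e_{\varphi+\varphi_0}$. Let $V$ be the affine isometry of $\mathbb R\oplus K'$ which keeps both real coordinates and acts on $K\otimes\mathbb R^3$ by
$$x\mapsto(U_{s_0}\otimes O)(x+b\otimes e_\pi)-b\otimes e_\pi.$$
Then $V(0,q(s,\varphi))=(0,q(s+s_0,\varphi+\varphi_0))$. Put
$$T=VT_0.$$
Given $\eta>0$, take $s_0,\varphi_0$ so small that $\|Tx-T_0x\|\le\eta$ on $D$.

The set $Fix(T_0)$ is closed and convex, so $T=V$ on the compact convex invariant set $\{0\}\times\overline{co}\,\Pi$. Hence $T$ has a fixed point there, at distance less than $5$ from $u$.

For $0\le t\le4$ we have $T_0^J(t,0)=0$, and therefore $\|T^J(t,0)\|\le J\eta$. By Kronecker's theorem, $\{T^i0:i\ge0\}$ is dense in $\{0\}\times\Pi$. Thus we can choose $i_k$ with
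$$\|T^{i_k}(t_k,0)-(0,q_{k+1})\|\le(J+1)\eta.\tag{4.5}$$

**Step 4.** *For small $\eta$, the sequence (3.1) satisfies $\|x_n-Tx_n\|\ge h/4$.*

For $k\le m$ we have $\|x_k-(t_k,0)\|\le k\eta$. So $d_k:=\|x_k-(t_k,\zeta_k)\|$ satisfies $d_m\le h/10+m\eta$. For $m\le k<n$, nonexpansiveness and (4.5) give
$$\|Tx_k-(t_k-\lambda,\zeta_k')\|\le d_k+\eta,\qquad\|T^{i_k}x_k-(0,q_{k+1})\|\le d_k+h+(J+1)\eta.$$
If these two approximations replace $Tx_k$ and $T^{i_k}x_k$ in (3.1), the right side becomes
$$\big(t_{k+1},\ (1-\lambda_k)(\zeta_{k+1}-\gamma_k\zeta_k')\big).$$
This point is within $(\lambda_k+\gamma_k)h$ of $(t_{k+1},\zeta_{k+1})$. By (2.3),
$$d_{k+1}\le d_k+(\lambda_k+2\gamma_k)h+(J+1)\eta\le d_k+3\lambda h+(J+1)\eta.$$
Consequently $d_n\le h/5+n(J+1)\eta$. The last coordinates of $\zeta_n$ and $\zeta_n'$ have opposite signs, so $\|\zeta_n-\zeta_n'\|\ge h/\sqrt2$. Hence, for small $\eta$,
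$$\|x_n-Tx_n\|\ge h/\sqrt2-2d_n-\eta\ge h/4.$$
By (4.1), the better of this example and the one on $\mathbb R$ has residual at least $c\,\omega_n$. A dilation by $\tau/5$ completes the proof. □

## 5. The matching upper bound in Hilbert spaces

In this section $(T,F,x_0)$ is a normalized problem in a Hilbert space. We first treat one block of steps whose errors are convex combinations of almost fixed points.

**Lemma 5.1.** *There is an absolute constant $C_0\ge1$ with the following property. Let $\ell\ge1$ be an integer, $0<a\le1$ and $\delta\ge1/\ell$. Let $\mu_k,\gamma_k\in[0,1]$ $(0\le k<\ell)$ satisfy*
$$\mu_k\le2/\ell,\qquad\gamma_k\le4a/\ell,\qquad|\mu_k-\mu_{k-1}|\le2/\ell^2\ \ (k\ge1).$$
*Let $v_0\in S(\delta)$, $q_k\in co\,S(\delta)$ and*
$$\begin{cases}z_k=(1-\gamma_k)Tv_k+\gamma_kq_k,\\v_{k+1}=z_k-\mu_kFz_k.\end{cases}$$
*Then $d(v_\ell,S(C_08^w\delta))\le C_0a/w$ for every integer $w\ge1$.*

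*Proof.* Continue the recursion with $\mu_k=\mu_{\ell-1}$ and $\gamma_k=0$ for $k\ge\ell$, and put $z_k=v_0$ for $k<0$. For $k\ge0$ let $g_k=z_k-Tv_k$. Then $\|g_k\|\le8a/\ell$, and $g_k=0$ for $k\ge\ell$. For $\sigma\ge1$ write $\Delta_k^\sigma=z_{k+\sigma}-z_k$.

**Step 1. First estimates.**

For every $k\in\mathbb Z$ we have $\|z_{k+1}-Tz_k\|\le12\delta$. Hence
$$\|z_{k+\sigma}-T^\sigma z_k\|\le12\sigma\delta,\qquad\|z_{k+\sigma}-q\|\le\|z_k-q\|+13\sigma\delta\quad(q\in S(\delta)).\tag{5.1}$$
Taking $q=v_0$, we see that $\|\Delta_k^\sigma\|\le C\sigma\delta$ for $k\le0$. For $k\ge1$,
$$\|\Delta_k^\sigma-(g_{k+\sigma}-g_k)\|\le\|v_{k+\sigma}-v_k\|\le\|\Delta_{k-1}^\sigma\|+4\sigma/\ell^2.\tag{5.2}$$
It follows that
$$\|\Delta_k^\sigma\|\le C(a+\sigma\delta)\qquad(k\le2\ell).\tag{5.3}$$

If $a<8^w\delta$, then $\|v_\ell-Tv_\ell\|\le4\delta+\|\Delta_{\ell-1}^1\|\le C8^w\delta$, and we are done. Otherwise put $P=\lfloor a/(8^w\delta)\rfloor\ge1$ and $M=2^wP$. Then
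$$w^2M\delta\le a,\qquad w^2M\le\ell.\tag{5.4}$$

**Step 2.** *For $0\le n<\ell$ and $1\le\sigma\le M$,*
$$\|\Delta_n^\sigma\|^2\le Ca\sigma\delta+2\sum_{k=1}^n\langle z_{k+\sigma}-z_{k-\sigma},g_k\rangle.\tag{5.5}$$

We omit the superscript $\sigma$. From $\|x\|^2\le\|x-y\|^2+2\langle x,y\rangle$ and (5.2)–(5.4),
$$\|\Delta_k\|^2\le\|\Delta_{k-1}\|^2+Ca\sigma/\ell^2+2\langle\Delta_k,g_{k+\sigma}-g_k\rangle.$$
Sum over $1\le k\le n$ and shift the index in the terms containing $g_{k+\sigma}$. The shift leaves at most $2\sigma$ boundary terms, each of modulus at most $Ca/\ell$. Since $\|\Delta_0\|^2\le Ca\sigma\delta$, we obtain
$$\|\Delta_n\|^2\le Ca\sigma\delta+2\sum_{k=1}^n\langle\Delta_{k-\sigma}-\Delta_k,g_k\rangle.$$
Now $\Delta_{k-\sigma}-\Delta_k=(z_{k+\sigma}-z_{k-\sigma})-2\Delta_k$. By (5.1), every $q\in S(\delta)$ satisfies
$$2\langle\Delta_k,z_k-q\rangle\le\|z_{k+\sigma}-q\|^2-\|z_k-q\|^2\le52\sigma\delta.$$
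The left side is affine in $q$, so it is at most $52\sigma\delta$ for $q=q_k$ as well. As $g_k=\gamma_k(q_k-z_k)+\gamma_kg_k$, we get $-\langle\Delta_k,g_k\rangle\le C\gamma_k\sigma\delta$. Since $\sum_k\gamma_k\le4a$, (5.5) follows.

**Step 3.** *With $\kappa$ as in Lemma 2.4, $A:=\max_{0\le n<\ell}\sum_\sigma\kappa(\sigma)\|\Delta_n^\sigma\|^2\le Ca^2$.*

Put $W_k=\sum_\sigma\kappa(\sigma)(z_{k+\sigma}-z_{k-\sigma})$. The kernel $\kappa$ is supported in $[1,M]$ and has total mass $w(w+1)/2\le w^2$. So (5.4) and (5.5) give
$$A\le Ca^2+16a\Big(\frac1\ell\sum_{k=0}^{\ell-1}\|W_k\|^2\Big)^{1/2}.$$
Apply Lemma 2.4 to the sequence $\{z_{\min\{k,\ell+M\}}\}$. On its right side only the indices $-M\le k<\ell+M$ contribute. Each index in $[0,\ell)$ contributes at most $A$, and each of the other $2M$ indices contributes at most $Cw^2a^2$, by (5.3). In view of (5.4),
$$\sum_{k=0}^{\ell-1}\|W_k\|^2\le C\ell(A+a^2).$$
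Thus $A\le Ca^2+Ca\sqrt{A+a^2}$, which implies $A\le Ca^2$.

**Step 4. Conclusion.**

By Step 3 and the definition of $\kappa$, there is $Q=Q_j\in[P,M]$ with
$$\frac1Q\sum_{\sigma=1}^Q\|\Delta_{\ell-1}^\sigma\|^2\le\frac{Ca^2}{w^2}.$$
By (5.1), $\|T^\sigma v_\ell-v_\ell\|\le\|\Delta_{\ell-1}^\sigma\|+20\sigma\delta$. So, by (5.4), Lemma 2.2 applies to $v_\ell$ with $\eta\le Ca/w$. Finally, $2\eta/Q\le Ca/P\le C8^w\delta$. □

A functional error need not lie in $co\,S(\delta)$, but its distance from this set is at most $d(x_n,S(\delta))$. This allows us to iterate the lemma.

**Theorem 5.2.** *Let $H$ be a Hilbert space and let $\{r_n\}$ be regular with $\rho_n\le r_n$ for all $n$. Then*
$$R_n(H)\le\frac C{\tau^2}\Big(\lambda_n+\frac{(1+r_0)\,r_n}{\log(2+r_n/\lambda_n)}\Big).$$

*Proof.* Let $\{x_n\}$ satisfy (1.1) and (1.2). Put $\Lambda=1+r_0$ and $\theta=2^{-12}\tau/\Lambda$, and let $t_*$ be the least integer with $8^{t_*}\ge2C_0$. For integers $t\ge1$ define
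$$\psi(t)=\sup_n\ d(x_n,S(8^t\lambda_n))/r_n.$$
By Proposition 3.1, $\psi(t)\le4/\tau$.

**Step 1.** *For integers $t\ge2\Lambda$ and $w\ge1$,*
$$\psi(t+w+t_*)\le(1-\theta)\psi(t)+\frac{C_0}{\Lambda w}.\tag{5.6}$$

Fix $n$. We may assume that $8^t\lambda_n<2$, since $S(2)=B$. Put
$$\ell=\lfloor1/(\Lambda\lambda_n)\rfloor,\qquad m=n-\ell,\qquad a=r_n/\Lambda,\qquad\delta=2\cdot8^t\lambda_n.$$
As $8^t\ge64\Lambda$, we have $\ell\ge10$, $m\ge0$ and $\delta\ge1/\ell$. By (2.2) and (2.3), the numbers $\lambda_k$ and $\varepsilon_k$ $(m\le k<n)$ satisfy the hypotheses of Lemma 5.1 on $\mu_k$ and $\gamma_k$.

Take $\psi'>\psi(t)$. For $m\le k\le n$ we have $d(x_k,S(\delta))<\psi'r_k$. The set $S(\delta)$ is $T$-invariant, and the distance to $co\,S(\delta)$ is convex and continuous. So (1.2) gives
$$d(y_k,co\,S(\delta))\le d(x_k,S(\delta))<\psi'r_k.$$
Choose $v_m\in S(\delta)$ within $\psi'r_m$ of $x_m$, and $q_k\in co\,S(\delta)$ within $\psi'r_k$ of $y_k$. Let $v_{k+1}=F_k(\alpha_kTv_k+\varepsilon_kq_k)$ and $d_k=\|x_k-v_k\|/(\psi'r_k)$. Then $d_m\le1$, and (2.2) gives
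$$d_{k+1}\le(1-\tau\lambda_n/2)(\alpha_kd_k+\varepsilon_k).$$
Hence $d_k\le1$ and
$$1-d_{k+1}\ge\tau\lambda_n/2+(1-5/\ell)(1-d_k).$$
Since $(1-5/\ell)^\ell\ge2^{-10}$, we get $1-d_n\ge2^{-11}\tau\lambda_n\ell\ge\theta$. Lemma 5.1 now yields
$$d(x_n,S(8^{t+w+t_*}\lambda_n))\le(1-\theta)\psi'r_n+C_0r_n/(\Lambda w).$$
Letting $\psi'\downarrow\psi(t)$ proves (5.6).

**Step 2.** *For all $t\ge1$, $\psi(t)\le C_1/(\theta t)$, where $C_1=\tau^{-1}\max\{16(t_*+1),2^{15}C_0\}$.*

If $\theta t\le4(t_*+1)$, this follows from $\psi\le4/\tau$. For larger $t$ we use induction. Take $w=\lceil\theta t/4\rceil$. Then $t-w-t_*\ge(1-\theta/2)t\ge2\Lambda$, and (5.6) gives
$$\theta t\,\psi(t)\le\frac{1-\theta}{1-\theta/2}\,C_1+\frac{4C_0}\Lambda\le C_1-\frac{\theta C_1}2+\frac{4C_0}\Lambda\le C_1.$$

**Step 3. Conclusion.**

By (2.1) and Step 2,
$$\|x_n-Tx_n\|\le8^t\lambda_n+C\Lambda r_n/(\tau^2t).$$
Put $s=r_n/\lambda_n$ and let $t$ be the largest integer with $8^t\le8\sqrt{1+s}$. Then $t\ge\max\{1,c\log(2+s)\}$. The theorem follows, because $\sqrt{1+s}\le C(1+s/\log(2+s))$. □

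## 6. Application to the control conditions

**Theorem 6.1.** *Assume $(H)$, and let $\{\rho_n\}$ be regular. Then, for every infinite-dimensional Hilbert space $H$ and with constants depending only on $\tau$,*
$$R_n(H)\asymp\lambda_n+\frac{\rho_n}{\log(2+\rho_n/\lambda_n)},\qquad R_n(E)\asymp\lambda_n+\rho_n.$$

*Proof.* Here $\rho_n\le\rho_0=1-\alpha_0\le1$, and $\alpha_n=1-\rho_n\lambda_n$ is nondecreasing. Combine Theorems 4.1 and 5.2 for $H$, and Proposition 3.1 and Theorem 3.2 for $E$. □

**Corollary 6.2.** *Assume $(H)$.*

1) *If $\{\alpha_n\}$ is nondecreasing, then $R_n(E)\to0$ if and only if $(C4)$ holds.*

2) *If $\rho_n=o\big(\sqrt{\log(1/\lambda_n)}\big)$, then $R_n(H)\to0$ for every Hilbert space $H$.*

*Proof.* In 1), necessity follows from Theorem 3.2. If $(C4)$ holds, then $r_n=\lambda_n+\sup_k\rho_k\min\{1,\lambda_n/\lambda_k\}$ is a regular majorant of $\{\rho_n\}$ tending to zero, and Proposition 3.1 applies.

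For 2), fix $n$ and replace $\alpha_k$ by $1$ for $k\ge n$, which does not change $R_n(H)$. Then apply Theorem 5.2 with the constant sequence $1+\max_{k\le n}\rho_k$. □

The example of Theorem 4.1 depends on $n$. The rate cannot be improved for individual problems either.

**Corollary 6.3.** *Assume $(H)$, let $\{\alpha_n\}$ be nondecreasing, and let $0<\eta_n=o(\omega_n)$, with $\omega_n$ as in Theorem 4.1. Then there are a normalized problem in $\ell_2$ and a sequence satisfying (1.1) and (1.2) such that*
$$\limsup_{n\to\infty}\|x_n-Tx_n\|/\eta_n=\infty.$$

*Proof.* Choose $0=n_0<n_1<\cdots$ such that $\eta_{n_j}\le4^{-j}\omega_{n_j}$ and $\lambda_{n_j}\le\lambda_{n_{j-1}}^2/j$ for $j\ge1$. Let $T_j,u_j$ be the normalized example of Theorem 4.1 for $n=n_j$, translated so that $p=0$, and then dilated by $2^{-j}$. On the Hilbert direct sum put $T=\bigoplus_jT_j$ and $x_0=u=(u_j)$. For $n_{j-1}\le k<n_j$, run (3.1) with the numbers $\gamma_k,i_k$ of the $j$-th example.

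During these steps, the $j$-th component and the $j$-th example are transformed by the same $(1-\lambda_k)$-Lipschitzian mappings. By (2.2), their distance at time $n_j$ is at most
$$2^{1-j}\prod_{k=n_{j-1}}^{n_j-1}(1-\lambda_k)\le2^{1-j}(\lambda_{n_j}/\lambda_{n_{j-1}})^2\le2^{1-j}\omega_{n_j}/j.$$
Hence $\|x_{n_j}-Tx_{n_j}\|\ge2^{-j}(c\tau-4/j)\,\omega_{n_j}$, and the assertion follows. □

**Remark 6.4.** Our results concern the residual of (1.1). They do not assert that $(C4)$ is necessary for the strong convergence of an individual sequence, and they do not cover the averaged scheme of [10, Theorem 5.2]. We have not determined the order of $R_n(H)$ when $\rho_n\to\infty$. For nondecreasing $\{\alpha_n\}$ and infinite-dimensional $H$, Theorem 4.1 shows that it is then at least of order $1/\log(1/\lambda_n)$.
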